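# PIVOT-IQ: Near-Optimal Approximation of Faithful and Pairwise Shapley Interactions for Games of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A game with $n$ players has about $n^k$ interaction scores of order $k$, and the total error bounds of model-agnostic estimators grow with this number. We show when this growth is avoidable. Fix $k\ge2$ and consider games with values in $[0,1]$ whose *variation*, the expected total absolute change along a random ordering of the players, is at most $V\ge1$. All monotone games with this range qualify with $V=1$. We prove that the Faithful Shapley interactions of such games concentrate on few players. With $B$ expected evaluations, our adaptive algorithm PIVOT-IQ estimates all of them with total squared error $\tilde O(V^2\min\{B^{-1/k},\,n^{k-1}/B\})$. This is optimal up to logarithms for $V^2\le\min\{n,B^{1/k}\}$ and $B\le2^{n/8}$, and non-adaptive algorithms lose a polynomial factor already at $V=1$. In contrast, the Shapley and Shapley–Taylor interaction indices need $\Omega(n^k)$ evaluations for a small constant error, even on monotone games. If the variation is bounded at every coalition size, they regain the fast rate for pairs, but for no higher order.

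## 1 INTRODUCTION

Interaction indices explain a model by scoring groups of features or data points. The most common Shapley-based ones are the Shapley interaction index (SII; Grabisch and Roubens, 1999), the Shapley–Taylor index (STI; Sundararajan et al., 2020), and the Faithful Shapley index (FSI; Tsai et al., 2023). Their definitions involve all $2^n$ coalitions, so they are estimated from a limited budget of evaluations.

SVARM-IQ (Kolpaczki et al., 2024) uses each evaluation to update all $\binom nk$ scores. Every score still carries its own sampling noise and occupies its own memory. Its authors close with two directions: restricting the approximation to fewer sets, and finding out whether the accuracy they observe for the FSI can be reached for the SII and STI.

We address both for games of bounded variation. For the FSI, a number of sets that does not depend on $n$ captures the whole vector of scores up to a prescribed error. These sets can be found and scored with $O(\log^2n)$ evaluations. No comparable guarantee is possible for the SII and STI on the same games (Table 1).

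**Table 1.** Evaluations for a small constant total squared error, with $k$ and $V$ fixed and values in $[0,1]$.

| Index | Variation at most $V$ | Variation at most $V$ at every size |
|---|---|---|
| FSI, $k\ge2$ | $O(\log^2n)$ | $O(\log^2n)$ |
| SII and STI, $k=2$ | $\Omega(n^2)$ | $O(\log^3n)$ |
| SII and STI, $k\ge3$ | $\Omega(n^k)$ | $\Omega(n^k)$ |

**Contribution.** For games with values in $[0,1]$ and fixed $k\ge2$, we provide:

1. *PIVOT-IQ* (Section 3): an adaptive algorithm that first selects players and then scores their interactions, using memory $O(n+B)$.
2. *Upper bounds* (Section 4): a player's absolute Shapley value controls the Euclidean norm of all FSI scores containing that player. This leads to the stated rate for the FSI and, under a size-wise variation bound, for the pairwise SII and STI.
3. *Lower bounds* (Section 4): the rate is optimal up to logarithms in the stated range, requires adaptivity, and fails in the remaining cases of Table 1.

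**Related work.** SHAP-IQ (Fumagalli et al., 2023), SVARM-IQ, and the residual estimator of ProxySHAP (Thies et al., 2026a) have variance bounds for each score, which add up over all $\binom nk$ sets. KernelSHAP-IQ (Fumagalli et al., 2024) extends regression to the SII. Thies et al. (2026b) estimate a list of interactions specified in advance, and Uribarri and Matakos (2026) study exact computation for games of bounded order. Kang et al. (2025), Butler et al. (2025), and Erginbas et al. (2026) exploit sparsity or hierarchy that is assumed or observed. We derive both properties from the variation.

The closest mathematical work concerns Boolean functions. Functions of small total influence are close to juntas (Friedgut, 1998). Our Theorem 4.1 adapts the level inequalities going back to Kahn et al. (1988), applied to derivatives as in Talagrand (1996) and Keller and Kindler (2013). Eskenazis and Ivanisvili (2022) use the Bohnenblust–Hille inequality to learn bounded polynomials of degree $k$ from $O(\log n)$ random samples, with squared error decaying as $B^{-1/(k+1)}$. We assume no degree bound and obtain the exponent $1/k$ adaptively. Our sampler combines permutation sampling (Castro et al., 2009), bisection as in junta testing (Blais, 2009), and randomized corrections in the spirit of Rhee and Glynn (2015).

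## 2 SHAPLEY-BASED INTERACTION INDICES

A game on $\mathcal N=\{1,\dots,n\}$ is a function $\nu:2^{\mathcal N}\to[0,1]$. Let $\mathcal N_k$ be the family of $k$-subsets. For $S\subseteq\mathcal N\setminus K$, the discrete derivative is
$$\Delta_K(S)=\sum_{W\subseteq K}(-1)^{|K|-|W|}\,\nu(S\cup W),$$
and $\Delta_i=\Delta_{\{i\}}$. Under $\mathbb E_p$, the set $S$ contains each player outside $K$ independently with probability $p$.

**Definition 2.1 (Indices).** The index with density $g$ is
$$I_K=\int_0^1g(p)\,\mathbb E_p[\Delta_K(S)]\,dp,\qquad K\in\mathcal N_k .$$
The SII has $g=1$, the STI has $g=k(1-p)^{k-1}$, and the FSI has $g=c_k(p(1-p))^{k-1}$ with $c_k=(2k-1)!/((k-1)!)^2$.

This integral form follows Owen (1972). It gives $\Delta_K(S)$ with $|S|=\ell$ the usual weight $\lambda_\ell=\int_0^1 g(p)p^\ell(1-p)^{n-k-\ell}dp$. As in Kolpaczki et al. (2024), STI and FSI refer to the scores of top order.

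**Definition 2.2 (Variation).** For $0\le\ell<n$, let
$$v_\ell=\binom{n-1}{\ell}^{-1}\sum_{i\in\mathcal N}\ \sum_{S\not\ni i,\ |S|=\ell}|\Delta_i(S)| .$$
The variation of $\nu$ is $\frac1n\sum_\ell v_\ell$. For $V\ge1$, the class $\mathcal G(V)$ consists of the games of variation at most $V$. Its subclass $\mathcal G_{\max}(V)$ consists of those with $v_\ell\le V$ for every $\ell$.

Let $\emptyset=S_0\subset\dots\subset S_n=\mathcal N$ be the *chain* of a uniformly random ordering. The variation equals $\mathbb E\sum_t|\nu(S_t)-\nu(S_{t-1})|$. It is thus at most the variation norm of Aumann and Shapley (1974), which maximizes over chains, and all monotone games lie in $\mathcal G(1)$.

Counting the edges between sizes $\ell$ and $\ell+1$ from the side of larger degree gives $v_\ell\le2\max_S\sum_i|\nu(S)-\nu(S\triangle\{i\})|$. Hence averages of depth-$d$ decision trees with leaves in $[0,1]$ lie in $\mathcal G_{\max}(2d)$.

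## 3 PIVOT-IQ: AN ADAPTIVE APPROACH

### 3.1 Approximation Problem

An algorithm evaluates $\nu$ exactly on coalitions of its choice and may be randomized and adaptive. It has budget $B$ if it makes at most $B$ evaluations in expectation on every game of the class considered. Its error is
$$\operatorname{Err}=\mathbb E\sum_{K\in\mathcal N_k}(\hat I_K-I_K)^2,$$
where unreported scores count as zero. By Markov's inequality, with probability at least $0.8$ it stops within $10B$ evaluations and has squared error at most $10\operatorname{Err}$.

### 3.2 Pivot Representation

For a bounded function $\kappa$, let $I^\kappa$ be the index with density $\kappa(p)(p(1-p))^{k-1}$. The FSI is the case $\kappa\equiv c_k$. Under $\mathbb E^i$, draw $p$ uniformly from $[0,1]$, and then put each player other than $i$ into $S$ independently with probability $p$. Write $z_j=\mathbf 1[j\in S]-p$.

Every set function $u$ satisfies $\mathbb E_p[u(S)z_j]=p(1-p)\,\mathbb E_p[u(S\cup\{j\})-u(S\setminus\{j\})]$. Applying this $k-1$ times gives, for any $i\in K$,
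$$I^\kappa_K=\mathbb E^i\Big[\kappa(p)\,\Delta_i(S)\prod_{j\in K\setminus\{i\}}z_j\Big].\tag{1}$$
So one marginal contribution of $i$ informs all scores containing $i$. We measure the importance of $i$ by
$$\omega_i=\mathbb E^i\,|\kappa(p)\Delta_i(S)| .$$
For the FSI, $\omega_i/c_k$ is the *absolute Shapley value* $\mathbb E^i|\Delta_i(S)|$. These values sum to the variation, and they are the Shapley values if $\nu$ is monotone.

### 3.3 PIVOT-IQ

**Pivots.** Draw a chain and a uniform threshold $\theta\in[0,1]$, and put $f(S)=\mathbf 1[\nu(S)>\theta]$. A *pivot* is a step of the chain at which $f$ changes. If this step adds $i$ to $S$, we record $(i,S,s,p)$. Here $s=\pm1$ is the change, and $p$ is drawn from $\operatorname{Beta}(|S|+1,n-|S|)$, which is its conditional law given $S$ under $\mathbb E^i$.

The expected number of pivots is the variation, but scanning a chain for them costs $n+1$ evaluations. We replace the scan.

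**Bisection.** Form a binary tree with root $(0,n]$. A node $(a,b]$ with $b-a\ge2$ has children $(a,c]$ and $(c,b]$, where $c=\lfloor(a+b)/2\rfloor$. Call $(a,b]$ *active* if $f(S_a)\ne f(S_b)$. An active internal node has exactly one active child. Following active children from an active node $u$ therefore ends at a pivot, whose record we call $\operatorname{Search}(u)$.

Bisection from the root misses the pivots below inactive nodes. To compensate, put
$$q_{(a,c]}=\frac{c-a}{c},\qquad q_{(c,b]}=\frac{b-c}{n-c},\qquad N_u=\lceil1/q_u\rceil .$$
Given $S_c$, any fixed player arrives within $u$ with probability at most $q_u$.

**Algorithm 1 (Round).**

1. Draw a threshold and a chain. If the root is active, output its Search record.
2. For each non-root node $u$, independently with probability $1/N_u$, run the following trial.
   - Draw a fresh threshold and chain. End the trial if the sibling of $u$ is inactive.
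   - Otherwise keep the threshold and $S_c$, where $c$ is the endpoint that $u$ shares with its sibling. Redraw the part of the chain on $u$'s side of $c$, uniformly and independently, $N_u$ times.
   - For each redraw in which $u$ is active, output $\operatorname{Search}(u)$.

**Algorithm 2 (PIVOT-IQ).** The inputs are $\kappa$, a number of rounds $m$, and a number of players $J\le n$.

1. Run $m$ rounds. Let $\hat\omega_i=\frac1m\sum|\kappa(p)|$, summed over the records of player $i$.
2. Let $H$ consist of $J$ players with the largest $\hat\omega_i$.
3. Run $m$ fresh rounds. For each $k$-set $K\subseteq H$, output
$$\hat I_K=\frac1{km}\sum_{(i,S,s,p):\ i\in K}s\,\kappa(p)\prod_{j\in K\setminus\{i\}}z_j .$$

Records are processed as they arrive, so $O(n+J^k)$ numbers are stored.

**Choice of weights.** For the FSI we take $\kappa\equiv c_k$. For the pairwise SII and STI we take
$$\kappa(p)=\frac{g(p)}{p(1-p)}\,\mathbf 1[\eta\le p\le1-\eta],$$
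with $\eta=1/(2J)$ if $J<n$ and $\eta=1/(2m)$ if $J=n$.

## 4 THEORETICAL RESULTS

**Notation and assumptions.** Throughout, $k\ge2$ is fixed, $n>k$, and $V\ge1$. The constant $C$ depends only on $k$ and may change between occurrences. Logarithms are natural unless marked. We put
$$\rho(B)=\min\Big\{B^{-1/k},\ \frac{n^{k-1}}B\Big\},\qquad\Gamma=2+2\lceil\log_2n\rceil\,(2+2\log n+V).$$
The proofs are in the Appendix.

**Concentration on few players.** A player of small importance has small interactions even in aggregate, however many sets contain that player.

**Theorem 4.1.** *If $|\kappa|\le M$, then for every game and every player $i$,*
$$\sum_{K\in\mathcal N_k:\ i\in K}(I_K^\kappa)^2\le e^2\,\omega_i^2\,\log^{k-1}(eM/\omega_i).$$

**Corollary 4.2.** *Let $\nu\in\mathcal G(V)$, and let $H$ consist of $J$ players with the largest absolute Shapley values. Then the FSI satisfies*
$$\sum_{K\not\subseteq H}I_K^2\le\frac{CV^2\log^{k-1}(eJ)}J .$$

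**Unbiasedness, variance, and error.** A round has the same expectation as a full scan of a chain. For each player, its variance is at most twice the second moment of the scan.

**Theorem 4.3.** *For $\nu\in\mathcal G(V)$, a round makes at most $\Gamma$ evaluations in expectation. Fix a player $i$ and a bounded function $F$. Let $Z$ be the sum of $F(S,s,p)$ over the round's records of $i$. Then, with $s=\operatorname{sign}\Delta_i(S)$ on the right-hand sides,*
$$\mathbb E Z=\mathbb E^i\big[|\Delta_i(S)|\,F\big],\qquad\operatorname{Var}Z\le2\,\mathbb E^i\big[|\Delta_i(S)|\,F^2\big].$$

**Theorem 4.4.** *On $\mathcal G(V)$, PIVOT-IQ has budget $2m\Gamma$.*

*(a) For the FSI and $\nu\in\mathcal G(V)$,*
$$\operatorname{Err}\le C\Big(\frac{V^2\log^{k-1}(eJ)}J+\frac{VJ^{k-1}}m\Big).$$

*(b) For the SII or STI with $k=2$ and $\nu\in\mathcal G_{\max}(V)$,*
$$\operatorname{Err}\le C\Big(\frac{V^2\log^3(eJ)}J+\frac{VJ\log(nm)}m\Big).$$

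*In both cases the first term can be dropped if $J=n$.*

In case (a), error $\varepsilon^2$ with $\varepsilon\le 1/2$ thus costs $(V/\varepsilon)^{2k}\log^2n$ evaluations, up to factors polylogarithmic in $V/\varepsilon$.

**Optimality.** Our main result determines the best possible error up to logarithms.

**Theorem 4.5.** *Consider the FSI on $\mathcal G(V)$, or the SII or STI with $k=2$ on $\mathcal G_{\max}(V)$.*

*(a) If $B\ge2\Gamma$, then PIVOT-IQ with $m=\lfloor B/(2\Gamma)\rfloor$ and $J=\min\{n,\lceil B^{1/k}\rceil\}$ has budget $B$ and*
$$\operatorname{Err}\le C\,V^2\rho(B)\log^{k+1}(nB).$$

*(b) Let $n,B\ge C$, $B\le2^{n/8}$, and $V^2\le\min\{n,B^{1/k}\}$. Every algorithm with budget $B$ has, on some game in $\mathcal G_{\max}(V)$,*
$$\operatorname{Err}\ge\frac{V^2\rho(B)}{C\log^6B}.$$
*For $V=1$, this game can be chosen monotone.*

An algorithm is *non-adaptive* if it chooses its coalitions before seeing any value, as SVARM-IQ and SHAP-IQ do. No processing of such a sample reaches the optimal rate.

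**Theorem 4.6.** *Let $n,B\ge C$ and $B\le2^{n/8}$. For the FSI, SII, or STI, every non-adaptive algorithm with budget $B$ has, on some game in $\mathcal G_{\max}(1)$,*
$$\operatorname{Err}\ge\frac1{C\log^6B}\min\Big\{B^{-2/(2k+1)},\ \frac{n^{k-1/2}}B\Big\}.$$

**Separating the indices.** Both restrictions in Theorem 4.4(b), to pairs and to $\mathcal G_{\max}(V)$, are needed.

**Theorem 4.7.** *Let $n\ge2k+1$ and $B\le\frac1{16}\binom nk$. For the SII or STI, every algorithm with budget $B$ has*

*(a) $\operatorname{Err}\ge\binom nk/(5n^2)$ on some monotone game with values in $\{0,1\}$, and*

*(b) $\operatorname{Err}\ge\binom nk/(64n^3)$ on some game in $\mathcal G_{\max}(1)$.*

## 5 CONCLUSION

For games of bounded variation, the cost of approximating all FSI scores of a fixed order depends on the number of players only through logarithms. PIVOT-IQ attains the optimal rate up to logarithms in the range of Theorem 4.5. On the same games, the SII and STI need a number of evaluations proportional to the number of scores. The choice of index can therefore change the worst-case cost from polylogarithmic to polynomial in $n$.

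**Limitations and Future Work.** Our guarantees concern absolute error and say little about relative error when all interactions are tiny. The constants grow with $k$, the logarithmic factors do not match, and we report no experiments. We leave open whether Theorem 4.6 is tight.

---

**Organization of the Appendix.** Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Concentration on Few Players

We use Bonami's inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $Q$ of degree at most $d$ in independent uniform signs satisfies $\|Q\|_q\le(q-1)^{d/2}\|Q\|_2$ for $q\ge2$.

*Proof of Theorem 4.1.* If $\omega_i=0$, all the scores vanish by (1), and we read the bound as zero. Otherwise let $(a_L)$ be a unit vector indexed by the $(k-1)$-subsets of $\mathcal N\setminus\{i\}$, and put $Q(z)=\sum_La_L\prod_{j\in L}z_j$.

Given $p$, the $z_j$ are independent, centered, and lie in $[-1,1]$. Given $p$ and $z$, draw independent signs $\xi_j$ with means $z_j$. Given only $p$, these signs are independent and uniform. Multilinearity gives $Q(z)=\mathbb E[Q(\xi)\mid p,z]$. By the inequalities of Jensen and Bonami, $\|Q(z)\|_q\le(q-1)^{(k-1)/2}$.

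The variable $Y=\kappa(p)\Delta_i(S)$ satisfies $|Y|\le M$ and $\mathbb E^i|Y|=\omega_i$. By (1) and Hölder's inequality,
$$\sum_La_LI^\kappa_{L\cup\{i\}}=\mathbb E^i[YQ(z)]\le\omega_i\,(M/\omega_i)^{1/q}\,(q-1)^{(k-1)/2}.$$
Take $q=2+\log(M/\omega_i)$ and maximize over $(a_L)$. ∎

Now suppose $M\ge1$, and put $\Omega=\sum_i\omega_i$. If $\omega\ge1/J$, then $\log(eM/\omega)\le\log(eMJ)$. If $\omega<1/J$, then $\log(eM/\omega)\le\log(eMJ)\log(e/(J\omega))$. Since $y\log^{k-1}(e/y)$ is bounded on $(0,1]$, Theorem 4.1 gives, for every set $H$,
$$\sum_{K\not\subseteq H}(I^\kappa_K)^2\le C\log^{k-1}(eMJ)\Big(\frac\Omega J+\sum_{i\notin H}\omega_i^2\Big).\tag{2}$$

*Proof of Corollary 4.2.* Here $M=c_k$ and $\Omega\le c_kV$. Every $i\notin H$ has $\omega_i\le\Omega/J$, so $\sum_{i\notin H}\omega_i^2\le\Omega^2/J$. Apply (2). ∎

### A.2 Analysis of a Round

*Proof of Theorem 4.3.*

**A full scan.** Given the chain, player $i$ with predecessor set $S$ is a pivot with probability $|\Delta_i(S)|$, and its sign is then that of $\Delta_i(S)$. The set $S$ has the same law as under $\mathbb E^i$. Hence the sum of $F$ over the pivots of $i$ has mean $\mathbb E^i[|\Delta_i|F]$.

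From a pivot's leaf, move upward while the parent is active. This ends at an active node that is the root or has an active sibling. Conversely, Search leads from each such node to exactly one pivot.

Let $Y_u$ be the value of $F$ at $\operatorname{Search}(u)$ if $u$ is active and this record belongs to $i$, and zero otherwise. Let $A_u$ indicate that the sibling of $u$ is active, with $A_{\rm root}=1$. The correspondence above, applied to $F$ and to $F^2$, gives
$$\sum_u\mathbb E[A_uY_u]=\mathbb E^i[|\Delta_i|F],\qquad\sum_u\mathbb E[A_uY_u^2]=\mathbb E^i[|\Delta_i|F^2].\tag{3}$$

**Mean and variance.** Fix a non-root node $u$, and let $\mathcal F=(\theta,S_c)$. Given $\mathcal F$, the two sides of the chain are independent, and hence so are $A_u$ and $Y_u$. Also $Y_u\ne0$ requires that $i$ arrives within $u$. By Cauchy–Schwarz,
$$\mathbb E[Y_u\mid\mathcal F]^2\le q_u\,\mathbb E[Y_u^2\mid\mathcal F].$$

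Let $Z_u$ be the contribution of node $u$ to $Z$. With probability $1/N_u$, it is $A_u$ times a sum of $N_u$ conditionally independent copies of $Y_u$. Otherwise it is zero. So $\mathbb EZ_u=\mathbb E[A_uY_u]$, and
$$\mathbb EZ_u^2=\mathbb E\Big[A_u\Big(\mathbb E[Y_u^2\mid\mathcal F]+(N_u-1)\,\mathbb E[Y_u\mid\mathcal F]^2\Big)\Big]\le2\,\mathbb E[A_uY_u^2],$$
because $(N_u-1)q_u\le1$. The root contributes one copy of $Y_{\rm root}$. The contributions of different nodes are independent, so (3) yields both claims.

**Cost.** The tree has depth $h=\lceil\log_2n\rceil$, and nodes of equal depth are disjoint. A left child has $q_u\le\sum_{t\in u}1/t$, and a right child has $q_u\le\sum_{t\in u}1/(n-t+1)$. In expectation there are therefore at most $2h(1+\log n)$ trials, each starting with two evaluations.

Every active node contains a pivot. So the expected number of redraws is $\sum_{u\ne\rm root}\mathbb EA_u\le hV$, and each needs one new evaluation. Taking $F=1$ shows that at most $V$ records are output in expectation, each at a further cost of at most $h$. Adding two evaluations for the root gives $\Gamma$. ∎

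### A.3 Total Squared Error

*Proof of Theorem 4.4.* We first estimate $I^\kappa$ for any $\kappa$ with $|\kappa|\le M$, where $M\ge1$. Put $X_i=\sum_{j\in H\setminus\{i\}}z_j^2$ and
$$T_0=\sum_i\mathbb E^i\big[|\Delta_i|\kappa^2\big],\qquad T_1=\max_{|H|=J}\sum_i\mathbb E^i\big[|\Delta_i|\kappa^2X_i^{k-1}\big].$$

**Reported scores.** Condition on $H$. By (1) and Theorem 4.3, $\hat I_K$ is an average of $k$ unbiased estimates of $I_K^\kappa$, one for each $i\in K$. The variance of an average is at most the average variance, so
$$\operatorname{Var}\hat I_K\le\frac2{km}\sum_{i\in K}\mathbb E^i\Big[|\Delta_i|\kappa^2\prod_{j\in K\setminus\{i\}}z_j^2\Big].$$
Summing over $K\subseteq H$ gives at most $T_1/m$.

**Omitted scores.** By Theorem 4.3, each $\hat\omega_i$ is unbiased and $\sum_i\operatorname{Var}\hat\omega_i\le2T_0/m$. Every $i\notin H$ satisfies $\hat\omega_i\le\frac1J\sum_j\hat\omega_j$. Since $\omega_i^2\le2\omega_i\hat\omega_i+(\omega_i-\hat\omega_i)^2$,
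$$\mathbb E\sum_{i\notin H}\omega_i^2\le\frac{2\Omega^2}J+\frac{2T_0}m .$$
Together with (2), this gives
$$\mathbb E\|\hat I-I^\kappa\|_2^2\le\frac{T_1}m+C\log^{k-1}(eMJ)\Big(\frac{\Omega+\Omega^2}J+\frac{T_0}m\Big).\tag{4}$$
If $J=n$, no score is omitted and only $T_1/m$ remains.

**Part (a).** We have $M=c_k$, $\Omega\le CV$, $T_0\le CV$, and $T_1\le CVJ^{k-1}$. Insert these into (4) and use $\log(eJ)\le J$.

**Part (b).** Write $\sigma^2=p(1-p)$. Here $g\le2$. Mixing over sizes shows that $\sum_i\mathbb E_p|\Delta_i|\le V$ for every $p$. The variables $z_j/\sigma$ are orthonormal, so Bessel's inequality gives
$$\sigma^2\sum_{j\ne i}(\mathbb E_p\Delta_{\{i,j\}})^2\le\mathbb E_p\Delta_i^2\le\mathbb E_p|\Delta_i| .$$
The vector $(\mathbb E_p\Delta_K)_K$ thus has norm at most $\sqrt V/\sigma$. Integrating over $p\notin[\eta,1-\eta]$ yields
$$\|I-I^\kappa\|_2^2\le CV\eta.\tag{5}$$
Direct integration also gives $\Omega\le CV\log(1/\eta)$ and $T_0\le CV/\eta$, and we may take $M=4/\eta$.

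Suppose $J<n$. Given $p$, the variable $X_i$ is a sum of independent $[0,1]$-valued terms with total mean at most $J\sigma^2$. Hence $\mathbb E_pe^{X_i}\le e^{2J\sigma^2}$, and $\mathbb E_p(X_i-2J\sigma^2-\log n)_+\le1/n$. Therefore
$$\sum_i\mathbb E_p[|\Delta_i|X_i]\le V(2J\sigma^2+\log n)+1 .$$
Multiplying by $\kappa^2\le4\sigma^{-4}$ and integrating with $\eta=1/(2J)$ gives $T_1\le CVJ\log n$.

Suppose $J=n$. Then $X_i$ depends only on $p$ and $|S|$. Conditioning on $|S|$ and using $v_\ell\le V$ gives $\sum_i\mathbb E_p[|\Delta_i|X_i]\le Vn\sigma^2$. With $\eta=1/(2m)$, we get $T_1\le CVn\log(2m)$.

In both cases, (4) and (5) prove the claim. ∎

*Proof of Theorem 4.5(a).* We have $m\ge B/(4\Gamma)$, $\Gamma\le CV\log^2n$, and $J^{k-1}/B\le C\rho(B)$. If $J<n$, then also $1/J\le B^{-1/k}=\rho(B)$. Apply Theorem 4.4. ∎

## B PROOFS OF THE LOWER BOUNDS

### B.1 Two Lemmas

**Lemma B.1.** *Let $h_1,\dots,h_M$ be independent and uniform on a finite set $\mathcal H$. For each $c$, let the vectors $y_c(h)$, $h\in\mathcal H$, have pairwise squared distances at least $D$. An algorithm adaptively asks questions, each concerning a single $h_c$. Let $U$ count the indices $c$ for which at least two elements of $\mathcal H$ remain consistent with the answers. Then its output $\hat y$ satisfies*
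$$\mathbb E\Big\|\hat y-\sum_cy_c(h_c)\Big\|_2^2\ge\frac D4\,\mathbb EU .$$
*If each question has at most $R$ possible answers, and at most $b$ questions are asked in expectation, then $\mathbb EU\ge M-b\log R/\log|\mathcal H|$.*

*Proof.* Condition on the algorithm's random seed. Given the answers, $(h_c)_c$ is uniform on a product $\prod_c\mathcal H_c$. The posterior variance of the sum, which bounds the error from below, is therefore the sum of the posterior variances. If $|\mathcal H_c|\ge2$, two independent draws $h,h'$ from $\mathcal H_c$ differ with probability at least $1/2$. So the variance $\frac12\mathbb E\|y_c(h)-y_c(h')\|_2^2$ is at least $D/4$.

The entropy of the answers is at most $\log R$ times the expected number of questions. Averaging over the seed gives
$$\log|\mathcal H|\cdot\mathbb EU\ \ge\ \mathbb E\sum_c\log|\mathcal H_c|\ \ge\ M\log|\mathcal H|-b\log R .\qquad∎$$

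**Lemma B.2.** *Let $J\ge C$, and let $I$ be an order-$k$ index on $J$ players given by any probability density. There is a family $\mathcal H$ of games on these players with $\log|\mathcal H|\ge J^k/C$ such that:*

1. *every marginal contribution is at most $J^{-1/2}$ in absolute value;*
2. *all values lie in one subset of $[0,1]$ of size at most $J^{k+1}$;*
3. *distinct $h,h'\in\mathcal H$ satisfy $\|I(h)-I(h')\|_2^2\ge1/(C\log J)$.*

*Proof.* Put $N=\binom Jk$, $\delta=J^{-1/2}$, and $a=(8k(k+3)N\log J)^{-1/2}$. Identify coalitions with points $x\in\{0,1\}^J$. For independent uniform signs $\xi=(\xi_K)_{|K|=k}$, let
$$P_\xi(x)=\frac12+a\sum_K\xi_K\prod_{j\in K}(2x_j-1).$$
Then $I_K(P_\xi)=2^ka\xi_K$.

Call $x$ *good* if $P_\xi(x)\in[0,1]$ and $|P_\xi(x)-P_\xi(y)|\le\delta\|x-y\|_1$ for all $y$. By Hoeffding's inequality, the first condition fails with probability at most $2J^{-k(k+3)}$. If $\|x-y\|_1=r\ge1$, then $P_\xi(x)-P_\xi(y)$ is a sum of at most $rkN/J$ independent terms $\pm2a$. Its absolute value exceeds $\delta r$ with probability at most $2J^{-r(k+3)}$. There are at most $J^r$ such points $y$. Hence each $x$ fails to be good with probability at most $6J^{-k-2}$.

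Following McShane (1934), form the $\delta$-Lipschitz function $x\mapsto\min_y\{P_\xi(y)+\delta\|x-y\|_1\}$. Clip it to $[0,1]$ and round down to multiples of $\delta J^{-k}$. Call the result $h_\xi$. Since $\delta$ is a multiple of the grid width, $h_\xi$ is still $\delta$-Lipschitz. This gives properties 1 and 2.

We have $|h_\xi-P_\xi|\le J^{-k}$ at good points, and $|h_\xi-P_\xi|\le J^{k/2}$ everywhere. So for large $J$, every $x$ satisfies
$$\mathbb E|h_\xi(x)-P_\xi(x)|\le J^{-k}+6J^{-k/2-2}\le a/100 .$$
Each $I_K$ is a linear combination of values with total absolute weight $2^k$. By Markov's inequality, at least half of all $\xi$ satisfy $\|I(h_\xi)-2^ka\xi\|_1\le2^kaN/50$.

Among these, greedily select vectors at pairwise Hamming distance at least $N/4$. Each choice excludes at most $2^Ne^{-N/8}$ vectors, so at least $e^{N/8}/2$ are selected. For any two of them,
$$\|I(h_\xi)-I(h_{\xi'})\|_1\ge2^ka\,(N/2-N/25)\ge aN .$$
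By Cauchy–Schwarz, the squared Euclidean distance is at least $a^2N=1/(8k(k+3)\log J)$. ∎

### B.2 Adaptive and Non-Adaptive Algorithms

**Construction.** Choose disjoint sets $\mathcal J$ of $J$ players and $\mathcal D$ of $2d$ players, where $d\ge1$. All other players have no effect. A *cell* is a $d$-subset of $\mathcal D$. Given a family of *live* cells, games $h_c$ on $\mathcal J$, and $\alpha\le1$, define
$$\nu(S)=\begin{cases}\alpha\,h_c(S\cap\mathcal J)&\text{if }c=S\cap\mathcal D\text{ is a live cell},\\0&\text{otherwise.}\end{cases}$$

Let $w=\int_0^1g(p)(p(1-p))^d\,dp$, and let $I'$ be the index on $\mathcal J$ with density $g(p)(p(1-p))^d/w$. For $K\subseteq\mathcal J$,
$$I_K(\nu)=\alpha w\sum_{c\text{ live}}I'_K(h_c).$$

All three densities are at least $1/C$ on $[1/4,3/4]$. The function $\binom{2d}d(p(1-p))^d$ has integral $1/(2d+1)$. It is symmetric and unimodal, so this interval carries at least half of the integral. Thus
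$$w\ge\Big(Cd\binom{2d}d\Big)^{-1}.\tag{6}$$

Draw the $h_c$ independently and uniformly from the family that Lemma B.2 gives for $I'$. An evaluation concerns at most one $h_c$ and has at most $R=J^{k+1}$ outcomes. Fix $\beta=C\log J/J^k$ with $\log R/\log|\mathcal H|\le\beta$. This number does not depend on $d$.

Suppose there are $M$ live cells, and the expected number of evaluations inside them is at most $M/(2\beta)$. Then Lemma B.1, applied to the scores $K\subseteq\mathcal J$, shows that some game of the construction has
$$\operatorname{Err}\ge\frac{\alpha^2w^2M}{C\log J}.\tag{7}$$

*Proof of Theorem 4.5(b).* Put $J=\lfloor\frac12\min\{n,B^{1/k}\}\rfloor$. Let $d\ge1$ be minimal with $M=\binom{2d}d\ge2\beta B$, and make all cells live. For large $J$ we have $2\beta\le1$. Hence $d\le\lceil\log_2B\rceil$ and $2d+J\le n$. Minimality and $J^k\le B$ give $M\le CB\log B/J^k$.

Take $\alpha=V/(2(2d+\sqrt J))$. This is at most $1$ because $V\le2\sqrt J$. Moreover,
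$$\sum_i\max_S|\Delta_i(S)|\le\alpha(2d+\sqrt J)=V/2,$$
so $\nu\in\mathcal G_{\max}(V)$. By (6) and (7),
$$\operatorname{Err}\ge\frac{V^2}{Cd^4JM\log J}\ge\frac{V^2J^{k-1}}{CB\log^6B}\ge\frac{V^2\rho(B)}{C\log^6B}.$$

For $V=1$, add the fixed additive game $\alpha|S\cap\mathcal D|+\alpha J^{-1/2}|S\cap\mathcal J|$. The result is monotone, ranges from $0$ to $1/2$, and lies in $\mathcal G_{\max}(1)$. The addition changes neither the interactions of order $k\ge2$ nor the information in an evaluation. ∎

*Proof of Theorem 4.6.* Put
$$J=\big\lfloor\tfrac12\min\{n,B^{2/(2k+1)}\}\big\rfloor,\qquad r=\lceil\sqrt J\rceil,\qquad M=\lceil2\beta B/r\rceil .$$
Let $d\ge1$ be minimal with $\binom{2d}d\ge Mr$. Then $\binom{2d}d\le4Mr$. For large $n$ and $B$ we have $Mr\le B$, so again $d\le\lceil\log_2B\rceil$ and $2d+J\le n$.

Form $M$ disjoint groups of $r$ cells, and make one uniformly random cell of each group live. Take $\alpha=1/(2d+1)$.

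Fix a coalition size. For a player of $\mathcal J$, all cells are equally likely, so the cell is live with probability at most $1/r$. The players of $\mathcal J$ therefore contribute at most $\alpha\sqrt J/r\le\alpha$ to $v_\ell$. Those of $\mathcal D$ contribute at most $2d\alpha$. Thus $\nu\in\mathcal G_{\max}(1)$.

The coalitions are chosen independently of the live cells, so at most $B/r$ of them fall into live cells in expectation. Reveal the live cells after the coalitions have been chosen, which can only help the algorithm. Using (6), (7), and $M\le CB\log B/J^{k+1/2}$, we obtain
$$\operatorname{Err}\ge\frac1{Cd^4Mr^2\log J}\ge\frac{J^{k-1/2}}{CB\log^6B}.$$
Substituting $J$ proves the claim. ∎

### B.3 The Shapley and Shapley–Taylor Indices

*Proof of Theorem 4.7.* For $K\in\mathcal N_k$, let $e_K$ be the game that equals $1$ at $K$ and $0$ elsewhere. Both indices have $I_K(e_K)=\lambda_0\ge1/n$.

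**Part (a).** Let $\nu$ be $0$ on coalitions smaller than $k$ and $1$ on coalitions larger than $k$. On the $k$-sets, let its values be independent fair bits. This game is monotone. Up to a known shift, Lemma B.1 applies with $M=\binom nk$, $R=|\mathcal H|=2$, and $D=n^{-2}$. It gives $\operatorname{Err}\ge(M-B)/(4n^2)\ge M/(5n^2)$.

**Part (b).** Form $M=\lfloor\binom nk/n\rfloor\ge\binom nk/(2n)$ disjoint groups of $n$ sets from $\mathcal N_k$. Mark one uniformly random set in each group, and let $\nu$ be the sum of $e_K$ over the marked sets. Then $v_{k-1}=v_k=Mn/\binom nk\le1$, and all other $v_\ell$ vanish. So $\nu\in\mathcal G_{\max}(1)$.

The SII has $\lambda_\ell=\lambda_0/\binom{n-k}\ell$, and the STI has $\lambda_\ell=\lambda_0/\binom{n-1}\ell$. Since $n\ge2k+1$, every $K'\ne K$ satisfies $|I_K(e_{K'})|=\lambda_{|K'\setminus K|}\le\lambda_0/2$. So Lemma B.1 applies with $D=1/(4n^2)$.

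We may assume that no evaluation is repeated. In expectation, at most $2B/n$ groups receive more than $n/2$ evaluations. Each of the first $\lfloor n/2\rfloor$ evaluations in a group finds the marked set with conditional probability at most $2/n$. So at most $2B/n$ marked sets are found this way in expectation. Every other group retains at least two candidates. Hence
$$\mathbb EU\ge M-\frac{4B}n\ge\frac1{4n}\binom nk,$$
and Lemma B.1 gives $\operatorname{Err}\ge\binom nk/(64n^3)$. ∎
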